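\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\I}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\LL}{\mathcal L_2^0}
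\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Rough running terminals]{Anticipated backward stochastic evolution equations with rough running terminals: sharp solvability conditions and maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For coercive anticipated backward stochastic evolution equations with Lipschitz generator on a Gelfand triple $V\subset H\subset V^*$ of Hilbert spaces, we determine how far the finite-variation hypothesis of Liu, Song and Wang on the additive running terminal can be relaxed. A variational solution with initial value in $H$ exists if and only if an explicit energy of the running terminal is finite. When $\dim H=\infty$, this holds for every $V$ if and only if the increments of the running terminal are dominated, in time-integrated mean square, by those of a trace-class Wiener process. On each triple with $V\ne H$, and for convex $\Phi$, square-integrable $\Phi$-variation guarantees solvability if and only if $\sum_n2^{n/2}\Phi^{-1}(2^{-n})<\infty$. For $\Phi(x)=x^2\log^\gamma(1/x)$ this means $\gamma>2$. Finally, under the other hypotheses of Liu, Song and Wang, their maximum principle remains true when the finite measure in the final cost is replaced by the derivative of a bounded deterministic function of class $B^{1/2}_{2,\infty}$. For every other square-integrable function we construct a system whose delayed state does not exist in $H$.
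\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In this paper, we ask how irregular the $H$-valued process $R$ may be in the \emph{anticipated backward stochastic evolution equation} (ABSEE for short)
\begin{equation}\label{absee}
\left\{\begin{aligned}
p(t)=&\ \xi(T)+R(T)-R(t)+\int_t^T\Big\{\cM(s)p(s)+\cN(s)q(s)\\
&+\E^{\cF_s}\big[g(s,p_{s+},q_{s+})\big]\Big\}ds-\int_t^Tq(s)dw(s),\quad t\in[0,T],\\
p(t)=&\ \xi(t),\quad q(t)=\eta(t),\quad t\in(T,T+K].
\end{aligned}\right.
\end{equation}
The equation is posed on a Gelfand triple $V\subset H\subset V^*$. Here $w$ is a cylindrical $Q$-Wiener process, $(\cM,\cN)$ is a coercive pair of random unbounded operators, and $g$ is a Lipschitz function of the future paths $p_{s+},q_{s+}$. We call $R$ the \emph{running terminal}. Liu, Song and Wang \cite[Theorem 3.4]{LSW} solved \eqref{absee} for $R(t)=\int_{(0,t]}\zeta\,dF$, where $F$ has uniformly bounded total variation. They used this to prove a maximum principle for path-dependent systems with final cost $h(\int_{-K}^0x(T+s)\mu_2(ds))$, where $\mu_2$ is a finite measure.

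Anticipated backward equations go back to Peng and Yang \cite{PY}. Running terminals appear in the delay problems of Guatteri, Masiero and Orrieri \cite{GMO} and Guatteri and Masiero \cite{GM}. The theory of \cite{LSW} has since been extended to infinite delay by Cheng \cite{Cheng} and to jumps by Liu and Wang \cite{LW}, and Hu, Liu and Tang \cite{HLT} treat backward evolution equations in which $\zeta$ depends on $p$. In \cite{LW,HLT} the running terminal still has finite variation. The remark closing Section 3 of \cite{LSW} points out that time regularity can be dispensed with if $R$ takes values in $V$, or if $H$ is finite-dimensional, since $R$ can then be removed by a translation. This leaves open which $H$-valued processes are allowed in the presence of unbounded operators.

Drivers of infinite variation have been studied for finite-dimensional backward equations; see Diehl and Zhang \cite{DZ}, Becherer and Sun \cite{BS}, and Friz, Song, Zhang and Zhang \cite{FSZZ}. The difficulty there is that the integrand depends on the solution. For forward evolution equations, we refer to Tindel, Tudor and Viens \cite{TTV} for fractional noise and to Gubinelli, Lejay and Tindel \cite{GLT} for mild Young solutions. The closest variational result we know is that of Bechtold and Wichmann \cite[Theorem 2.13]{BW}. They solve locally monotone forward equations with an additive $H$-valued driver of H\"older exponent greater than $1/2$.

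We aim at necessary and sufficient conditions, and obtain four of them.
\begin{enumerate}
\item Equation \eqref{absee} has a solution with $p(0)\in H$ if and only if the energy $\cE_V(R)$ in \eqref{energy} is finite (see Theorem \ref{thm:energy}). This energy does not involve the coefficients or the filtration.
\item If $\dim H=\infty$, the energy is finite for every $V$ if and only if $R$ is no rougher than a trace-class Wiener process, in the sense of \eqref{dom} (see Theorem \ref{thm:universal}).
\item Let $V\ne H$ and let $\Phi$ be convex and strictly increasing with $\Phi(0)=0$. Finite variation can be replaced by square-integrable $\Phi$-variation if and only if $\sum_n2^{n/2}\Phi^{-1}(2^{-n})<\infty$ (see Theorem \ref{thm:phi}). When the series diverges, a single deterministic continuous $R$ makes \eqref{absee} unsolvable for all coercive operators and Lipschitz generators.
\item The maximum principle of \cite{LSW}, for a convex control domain, extends to the final cost $h(\int x\,dF)$ for every bounded deterministic real function $F$ in the Nikolskii space $B^{1/2}_{2,\infty}$ (see Theorem \ref{thm:smp}). For any other square-integrable $F$, there is a linear system on a suitable triple for which $\int x\,dF$ does not exist in $H$ (see Theorem \ref{thm:sharp}).
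\end{enumerate}
Thus finite $2$-variation is enough for a scalar integrator, while even finite $x^2\log^2(1/x)$-variation is not enough for an $H$-valued one. Throughout, $R$ does not depend on the solution. A bound for $\E\sup_t\|p(t)\|_H^2$ is claimed only in the setting of (3).

Two components of the proofs should be mentioned. The first is an exact identity for a model equation (see Proposition \ref{prop:identity}), in which the conditional expectations disappear once the norms of $p$ and $q$ are added. The second is the construction behind (3). It runs through the translates of an unbounded function so that each spectral band of the equation sees a different translate, at the place where that translate is large.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:absee} proves the first two criteria, and Section \ref{sec:phi} treats $\Phi$-variation. Section \ref{sec:smp} is devoted to the control problem, and Section \ref{sec:ex} gives examples.

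\section{Preliminaries}\label{sec:pre}

All Hilbert spaces are real and separable. Let $\F=\{\cF_t\}$ be the augmented filtration of $w$, and let $\LL$ be the Hilbert--Schmidt space of integrands for $H$-valued integrals against $w$. We write $L^2_\F(0,T;E)$ for the square-integrable progressively measurable $E$-valued processes. The spaces $C^2_\F(0,T;E)$ and $D^2_\F(0,T;E)$ consist of the adapted continuous, respectively c\`adl\`ag, processes with square-integrable supremum. For $v\in H$, $v\otimes v$ is the operator $\la v,\cdot\ra_Hv$. The constant $C$ may change from line to line.

We normalize each triple so that $\|v\|_H\le\|v\|_V$, and denote the duality by $\la\cdot,\cdot\ra_*$. Let $\Lambda:V\to V^*$ be the Riesz isomorphism. Its part in $H$ is self-adjoint, with $\Lambda\ge1$ and $\|v\|_V=\|\Lambda^{1/2}v\|_H$. Conversely, every self-adjoint $\Lambda\ge1$ defines a triple, and $V\ne H$ exactly when $\Lambda$ is unbounded. The spectral projections $\Pi_n=\I_{[1,n]}(\Lambda)$ map $V^*$ into $V$ and converge strongly to the identity in $V$, $H$ and $V^*$. An element $v\in V^*$ lies in $H$ if and only if $\sup_n\|\Pi_nv\|_H<\infty$.

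Put $p_{s+}=p(s\vee\cdot)$, and similarly for $q$. We keep the conditions of \cite{LSW} on all data other than $R$.
\begin{itemize}
\item[(B1)] The $H$-valued generator $g$ is measurable, $g(\cdot,0,0)$, $\xi$ and $\eta$ are progressively measurable, and
\[
\cD:=\E\|\xi(T)\|_H^2+\E\int_T^{T+K}\big(\|\xi\|_H^2+\|\eta\|_{\LL}^2\big)dt+\E\Big(\int_0^T\|g(t,0,0)\|_Hdt\Big)^2<\infty.
\]
\item[(B2)] The operators $\cM(t)\in\mathcal L(V,V^*)$ and $\cN(t)\in\mathcal L(\LL,V^*)$ are strongly progressively measurable, and for some $\alpha>0$ and $K_1\in\R$,
\[
2\la\cM(t)v,v\ra_*+\|\cN^*(t)v\|_{\LL}^2\le-\alpha\|v\|_V^2+K_1\|v\|_H^2,\quad v\in V.
\]
\item[(B3)] $\|\cM(t)v\|_{V^*}\le K_2\|v\|_V$ for a constant $K_2$.
\item[(B4)] For a constant $L$, all $t$, and all square-integrable paths $(p,q)$, $(p',q')$,
\[
\int_t^T\|g(s,p_{s+},q_{s+})-g(s,p'_{s+},q'_{s+})\|_H^2ds\le L\int_t^{T+K}\big(\|p-p'\|_H^2+\|q-q'\|_{\LL}^2\big)ds.
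\]
\end{itemize}

\begin{definition}\label{def:sol}
A \emph{running terminal} is a process $R\in L^2_\F(0,T;H)$ with $R(0)=0$ and $R(T)\in L^2(\cF_T;H)$. We extend it by zero outside $[0,T]$. A \emph{solution} of \eqref{absee} is a pair $(p,q)$ whose restriction to $[0,T]$ lies in $L^2_\F(0,T;V)\times L^2_\F(0,T;\LL)$ and which satisfies \eqref{absee} in $V^*$ for almost all $(t,\omega)$.
\end{definition}

This is the notion of solution in \cite[Definition 3.2]{LSW}. We always take the version of $p$ given for every $t$ by the right-hand side of the equation. Then $p+R$ is adapted and $V^*$-continuous on $[0,T]$, and $p(0)$ is a deterministic element of $V^*$. Set
\[
\|(p,q)\|^2:=\E\sup_{t\le T}\|p(t)\|_H^2+\E\int_0^T\big(\|p\|_V^2+\|q\|_{\LL}^2\big)dt.
\]
We use two known results, both without a running terminal.

\begin{lemma}\label{lem:known}
Assume (B1)--(B4).
\begin{itemize}
\item[(i)] If $R=0$, then \eqref{absee} has a unique solution. It satisfies $p\in C^2_\F(0,T;H)$ and $\|(p,q)\|^2\le C\cD$.
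\item[(ii)] If $\ell\in L^2_\F(0,T;V^*)$, then $p(t)=\int_t^T(\cM p+\cN q+\ell)ds-\int_t^Tq\,dw$ has a unique solution. It satisfies $p\in C^2_\F(0,T;H)$ and $\|(p,q)\|^2\le C\,\E\int_0^T\|\ell\|_{V^*}^2dt$.
\end{itemize}
\end{lemma}

Part (i) is \cite[Theorems 3.3 and 3.4]{LSW} with $\zeta=0$. Part (ii) is the standard linear theory; see \cite[Proposition 3.2]{DM}. It also follows from (i) by approximating $\ell$ with $\Pi_n\ell$, because (B2) absorbs the term $2\la\ell,p\ra_*$ in It\^o's formula for $\|p\|_H^2$.

\section{ABSEEs with a general running terminal}\label{sec:absee}

\subsection{The energy criterion}
For $R\in L^2(\R\times\Omega;H)$, define
\begin{equation}\label{energy}
\cE_V(R):=\int_0^\infty\E\int_\R\big\|\Lambda e^{-r\Lambda/2}\big(R(t+r)-R(t)\big)\big\|_H^2\,dt\,dr\in[0,\infty].
\end{equation}
The map $\cE_V^{1/2}$ satisfies the triangle inequality, and it is lower semicontinuous in $L^2$ by Fatou's lemma. We compare \eqref{absee} with the model equation
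\begin{equation}\label{model}
p(t)=-R(t)-\int_t^T\Lambda p(s)ds-\int_t^Tq(s)dw(s),\quad t\in[0,T].
\end{equation}
The comparison is a variant of the translation in the proof of \cite[Theorem 3.4]{LSW}. We translate by the solution of \eqref{model}, and not by $R$ itself.

\begin{lemma}\label{lem:reduce}
Assume (B1)--(B4). Equation \eqref{absee} has a solution $(p,q)$ if and only if \eqref{model} has a solution $(p^0,q^0)$. In that case $(p,q)$ is unique, $p-p^0\in C^2_\F(0,T;H)$, and
\begin{equation}\label{reduce}
\|(p-p^0,q-q^0)\|^2\le C\Big\{\cD+\E\|R(T)\|_H^2+\E\int_0^T\big(\|p^0\|_V^2+\|q^0\|_{\LL}^2\big)dt\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(p^0,q^0)$ solve \eqref{model}. Add to it the solution from Lemma \ref{lem:known}(ii) with $\ell=(\cM+\Lambda)p^0+\cN q^0$. The sum $(\bar p,\bar q)$ satisfies
\[
\bar p(t)=-R(t)+\int_t^T(\cM\bar p+\cN\bar q)ds-\int_t^T\bar q\,dw.
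\]
Extend it by zero after $T$, and put $G(s)=g(s,\bar p_{s+},\bar q_{s+})$. A pair $(p,q)$ solves \eqref{absee} if and only if $(p-\bar p,q-\bar q)$ solves the ABSEE with no running terminal, with value $\xi(T)+R(T)$ at $T$, and with generator
\[
\bar g(s,p',q')=g(s,p'+\bar p_{s+},q'+\bar q_{s+})-G(s)+\E^{\cF_s}[G(s)].
\]
This generator satisfies (B4). Since $\bar g(s,0,0)=g(s,0,0)+\E^{\cF_s}[G(s)-g(s,0,0)]$, we also have
\[
\E\Big(\int_0^T\|\bar g(s,0,0)\|_Hds\Big)^2\le2\cD+2TL\,\E\int_0^T\big(\|\bar p\|_H^2+\|\bar q\|_{\LL}^2\big)ds.
\]
Lemma \ref{lem:known}(i) now gives existence, uniqueness, the continuity of $p-p^0$, and \eqref{reduce}.

Conversely, let $(p,q)$ solve \eqref{absee}. Apply both parts of Lemma \ref{lem:known} with the operators $(-\Lambda,0)$ and add the two solutions. This gives a solution of
\begin{align*}
p'(t)=\xi(T)+R(T)&+\int_t^T\big\{-\Lambda p'+(\cM+\Lambda)p+\cN q+\E^{\cF_s}[g(s,p_{s+},q_{s+})]\big\}ds\\
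&-\int_t^Tq'dw.
\end{align*}
Then $(p-p',q-q')$ solves \eqref{model}.
\end{proof}

\begin{proposition}\label{prop:identity}
Every solution of \eqref{model} satisfies
\begin{equation}\label{rep}
\Pi_n\big(p(t)+R(t)\big)=\E^{\cF_t}\int_t^T\Lambda e^{-(s-t)\Lambda}\Pi_nR(s)ds,\quad n\ge1.
\end{equation}
A solution with $p(0)\in H$ exists if and only if $\cE_V(R)<\infty$, and then
\begin{equation}\label{identity}
\|p(0)\|_H^2+2\,\E\int_0^T\|p\|_V^2dt+\E\int_0^T\|q\|_{\LL}^2dt=\cE_V(R).
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $R=\Pi_nR$, and work in $\Pi_nH$, where $\Lambda$ is bounded. For $m=p+R$, equation \eqref{model} is the linear backward equation $dm=\Lambda(m-R)dt+q\,dw$, $m(T)=0$. It has a unique solution, and
\[
m(t)=\E^{\cF_t}\int_0^\infty\Lambda e^{-r\Lambda}R(t+r)dr.
\]
Apply It\^o's formula to $\|m\|_H^2$. As $m(0)=p(0)$, the left-hand side of \eqref{identity} equals
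\[
2\,\E\int_0^T\la\Lambda(R-m),R\ra_Hdt
=2\int_0^\infty\E\int_\R\big\la\Lambda^2e^{-r\Lambda}\big(R(t)-R(t+r)\big),R(t)\big\ra_Hdt\,dr.
\]
The conditional expectation has been removed because $R(t)$ is $\cF_t$-measurable. In $L^2(\R\times\Omega;H)$, translation invariance gives $2\la Y-Y(\cdot+r),Y\ra=\|Y-Y(\cdot+r)\|^2$. Taking $Y=\Lambda e^{-r\Lambda/2}R$ proves \eqref{identity}.

For general $R$, let $(p_n,q_n)$ be the solution just constructed for $\Pi_nR$. Note that $\cE_V(\Pi_nR)\uparrow\cE_V(R)$. Any solution of \eqref{model} satisfies $(\Pi_np,\Pi_nq)=(p_n,q_n)$. This proves \eqref{rep}, and it proves \eqref{identity} when $p(0)\in H$. Conversely, let $\cE_V(R)<\infty$. Applying \eqref{identity} to $(\Pi_{n'}-\Pi_n)R$ shows that $(p_n(0),p_n,q_n)$ is Cauchy in $H\times L^2_\F(0,T;V)\times L^2_\F(0,T;\LL)$. The limit satisfies \eqref{model}, also at $t=0$.
\end{proof}

\begin{theorem}\label{thm:energy}
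Assume (B1)--(B4), and let $R$ be a running terminal. Equation \eqref{absee} has a solution with $p(0)\in H$ if and only if $\cE_V(R)<\infty$. The solution is then unique, and
\[
\|p(0)\|_H^2+\E\int_0^T\big(\|p\|_V^2+\|q\|_{\LL}^2\big)dt\le C\big\{\cD+\E\|R(T)\|_H^2+\cE_V(R)\big\}.
\]
If $R$ vanishes on $[0,t_0]$ for some constant $t_0>0$ and $\cE_V(R)=\infty$, then \eqref{absee} has no solution at all.
\end{theorem}

\begin{proof}
All but the last assertion follow from Lemma \ref{lem:reduce} and Proposition \ref{prop:identity}. If $R=0$ on $[0,t_0]$, then by \eqref{rep} any solution of \eqref{model} satisfies $\|\Pi_np(0)\|_H\le t_0^{-1}\E\int_0^T\|R\|_Hds$ for all $n$. Hence $p(0)\in H$, which forces $\cE_V(R)<\infty$.
\end{proof}

\begin{remark}
For deterministic $R$, identity \eqref{identity} amounts to a Plancherel computation. Its stochastic form is in the spirit of Meyer's energy formula for potentials and of the finite-energy processes of Graversen and Rao \cite{GR}.
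\end{remark}

\subsection{Solvability on every Gelfand triple}
The hypothesis on $R$ in \cite{LSW} makes no reference to $V$. We now find the weakest hypothesis with this property. We begin with a scalar estimate.

\begin{lemma}\label{lem:scalar}
Let $Y\in L^2(\R\times\Omega)$ and $d(r)=\E\int_\R|Y(t+r)-Y(t)|^2dt$. If $\int_0^\infty4^ke^{-2^kr}d(r)dr\le c$ for all integers $k\ge0$, then $d(r)\le(48c+4\|Y\|_{L^2}^2)\,r$ for all $r>0$.
\end{lemma}

\begin{proof}
Averaging $d(r)\le2d(s)+2d(r-s)$ over $s\in(0,r)$ gives $r\,d(r)\le4\int_0^rd(s)ds$. If $r\le1$, choose $k$ with $1/2<2^kr\le1$. Then $c\ge(4er^2)^{-1}\int_0^rd(s)ds\ge d(r)/(16er)$. If $r>1$, use $d(r)\le4\|Y\|_{L^2}^2$.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $\dim H=\infty$ and $R\in L^2(\R\times\Omega;H)$. The following are equivalent.
\begin{itemize}
\item[(a)] $\cE_V(R)<\infty$ for every Gelfand triple $(V,H,V^*)$ over $H$.
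\item[(b)] There is a nonnegative trace-class operator $S$ on $H$ such that
\begin{equation}\label{dom}
\E\int_\R\la R(t+r)-R(t),\varphi\ra_H^2\,dt\le r\la S\varphi,\varphi\ra_H,\quad r>0,\ \varphi\in H.
\end{equation}
\end{itemize}
In any dimension, \eqref{dom} implies $\cE_V(R)\le\tr S$ for every $V$.
\end{theorem}

The right-hand side of \eqref{dom} equals $\E\int_0^T\la W(t+r)-W(t),\varphi\ra_H^2dt$ for an $H$-valued Wiener process $W$ with covariance $S/T$.

\begin{proof}
Write the left-hand side of \eqref{dom} as $\la\Gamma(r)\varphi,\varphi\ra_H$. Then $\Gamma(r)\ge0$ and $\tr\Gamma(r)\le4\|R\|_{L^2}^2$. If \eqref{dom} holds, then
\[
\cE_V(R)=\int_0^\infty\tr\big(\Lambda^2e^{-r\Lambda}\Gamma(r)\big)dr\le\int_0^\infty r\tr\big(\Lambda^2e^{-r\Lambda}S\big)dr=\tr S.
\]
Now assume (a), and put $C_k=\int_0^\infty4^ke^{-2^kr}\Gamma(r)dr$ for $k\ge0$. If $P_k$ are orthogonal projections with $\sum_kP_k=I$, the choice $\Lambda=\sum_k2^kP_k$ gives
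\begin{equation}\label{pvm}
\sum_k\tr(P_kC_k)=\cE_V(R)<\infty.
\end{equation}
Split $H=H'\oplus H''$ into two infinite-dimensional orthogonal subspaces, with projections $E'$ and $E''$.

\textit{Step 1. From projections to nonnegative operators.} We claim that there is $c<\infty$ such that
\begin{equation}\label{povm}
\sum_k\tr(E'M_kE'C_k)\le c
\end{equation}
for all nonnegative operators $M_k$ on $H'$ with $\sum_kM_k=I_{H'}$ strongly. We use Naimark's dilation. The map $\iota'\varphi=(M_k^{1/2}\varphi)_{k\ge0}$ is an isometry from $H'$ into $\ell^2(H)$ whose range has infinite codimension. Let $\iota''$ be an isometry of $H''$ onto the orthogonal complement of that range. Both maps $U_\pm=\iota'E'\pm\iota''E''$ are unitary from $H$ onto $\ell^2(H)$. So $\la P_k^\pm\varphi,\varphi\ra_H=\|(U_\pm\varphi)_k\|_H^2$ defines two families of orthogonal projections, each with sum $I$. The parallelogram law gives
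\[
\tfrac12(P_k^++P_k^-)\ge E'M_kE'.
\]
By \eqref{pvm}, the sum in \eqref{povm} is finite for every family $(M_k)$. If for each $j\ge1$ some family $(M_k^j)_k$ gave a sum of at least $2^j$, then $M_k=\sum_j2^{-j}M_k^j$ would give an infinite sum. This proves the claim.

\textit{Step 2. A common majorant.} For symmetric matrices $A_0,\dots,A_n$, semidefinite programming duality states that
\[
\min\{\tr S:S\ge A_k\text{ for all }k\}=\max\Big\{\sum_k\tr(M_kA_k):M_k\ge0,\ \sum_kM_k=I\Big\}.
\]
Both problems are strictly feasible. This is the duality of quantum detection theory \cite{Hol,YKL}. Let $E_n\uparrow E'$ be orthogonal projections of finite rank, and take $A_k=E_nC_kE_n$ on $E_nH$. By \eqref{povm} the maximum is at most $c$, since adding $E'-E_n$ to $M_0$ does not decrease the sum. We obtain operators $S_n$ with $\tr S_n\le c$ and $S_n\ge E_nC_kE_n$ for $k\le n$. A subsequence converges in the weak operator topology to some $S'$. Then $S'\ge E'C_kE'$ for all $k$, and $\tr S'\le c$ by Fatou's lemma.

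\textit{Step 3. Conclusion.} Construct $S''$ from $H''$ in the same way. Then
\[
C_k\le2E'C_kE'+2E''C_kE''\le2(S'+S'').
\]
Lemma \ref{lem:scalar}, applied to $Y=\la R,\varphi\ra_H$, gives \eqref{dom} with $S=96(S'+S'')+4\,\E\int R\otimes R\,dt$.
\end{proof}

\section{Running terminals of finite \texorpdfstring{$\Phi$}{Phi}-variation}\label{sec:phi}

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing with $\Phi(0)=0$. For a path $R:[0,T]\to H$, put
\[
\|R\|_\Phi:=\inf\Big\{c>0:\sum_i\Phi\Big(\frac{\|R(t_{i+1})-R(t_i)\|_H}{c}\Big)\le1\text{ for all partitions }(t_i)\text{ of }[0,T]\Big\}.
\]
This is a seminorm, and it is the total variation when $\Phi(x)=x$. Define
\[
a_n:=\Phi^{-1}(2^{-n}),\qquad Y_\Phi:=\sum_{n\ge0}2^{n/2}a_n.
\]
The condition $Y_\Phi<\infty$ is Young's condition \cite{Young} for integrating paths of finite $2$-variation against paths of finite $\Phi$-variation. We show that it is the exact threshold for \eqref{absee} on every triple with $V\ne H$.

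\begin{theorem}\label{thm:phi}
Fix a Gelfand triple and a function $\Phi$ as above.
\begin{itemize}
\item[(i)] Let $Y_\Phi<\infty$ and assume (B1)--(B4). For every c\`adl\`ag running terminal with $\E\|R\|_\Phi^2<\infty$, equation \eqref{absee} has a unique solution. Moreover, $p\in D^2_\F(0,T;H)$ and
\[
\|(p,q)\|^2\le C\big\{\cD+Y_\Phi^2\,\E\|R\|_\Phi^2\big\}.
\]
\item[(ii)] Let $Y_\Phi=\infty$ and $V\ne H$. There is a deterministic continuous running terminal with $\|R\|_\Phi<\infty$ such that \eqref{absee} has no solution, for any data satisfying (B1)--(B4).
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
\textit{Step 1. Decomposition of a path.} We use the decomposition into step functions familiar from \cite{HHK}. Let $R$ be a path with $R(0)=0$ and $\|R\|_\Phi=1$. Let $v(t)$ be the supremum of $\sum_i\Phi(\|R(t_{i+1})-R(t_i)\|_H)$ over partitions of $[0,t]$. Then $v$ is nondecreasing, $v\le1$, and $\|R(t)-R(s)\|_H\le\Phi^{-1}(v(t)-v(s))$ for $s\le t$. The sets
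\[
I_{n,j}=\{t\in[0,T]:j2^{-n}\le v(t)<(j+1)2^{-n}\},\quad0\le j\le2^n,
\]
are intervals, possibly degenerate, and they form nested partitions. On each nonempty $I_{n,j}$, let $R_n$ equal one of the values of $R$ there. Put $R_{-1}=0$. Then $R_n\to R$ uniformly, and $R_n-R_{n-1}=\sum_jc_{n,j}\I_{I_{n,j}}$. We have $\|c_{0,j}\|_H\le a_0$, and $\|c_{n,j}\|_H\le a_{n-1}\le2a_n$ for $n\ge1$ by concavity of $\Phi^{-1}$. By homogeneity, every path of finite $\Phi$-variation starting at $0$ has a uniformly convergent expansion
\begin{equation}\label{atoms}
R=\sum_{n\ge0}\sum_jc_{n,j}\I_{I_{n,j}},\qquad\sum_{n\ge0}\Big(\sum_j\|c_{n,j}\|_H^2\Big)^{1/2}\le3Y_\Phi\|R\|_\Phi.
\end{equation}

\textit{Step 2. The energy.} Let $Z=\sum_jc_j\I_{I_j}$ with disjoint intervals $I_j$. At most two indices contribute to $Z(t+r)-Z(t)$, and $\int_\R|\I_{I_j}(t+r)-\I_{I_j}(t)|dt\le2r$. So $Z$ satisfies \eqref{dom} with $S=4\sum_jc_j\otimes c_j$, and $\cE_V(Z)\le4\sum_j\|c_j\|_H^2$. The energy of a process is the expectation of the energies of its paths. Hence \eqref{atoms}, used path by path, gives
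\[
\cE_V(R)\le36Y_\Phi^2\,\E\|R\|_\Phi^2.
\]
In particular, \eqref{model} has a solution $(p^0,q^0)$. The decomposition need not be adapted for this argument.

\textit{Step 3. The supremum.} For fixed $t$, the operators $G_j=\int_{I_j\cap[t,T]}\Lambda e^{-(s-t)\Lambda}\Pi_l\,ds$ are nonnegative with $\sum_jG_j\le I$. Thus $\sum_jG_j^2\le I$, and $\|\sum_jG_jc_j\|_H^2\le\sum_j\|c_j\|_H^2$. Put $N_l(t)=\int_t^T\Lambda e^{-(s-t)\Lambda}\Pi_lR(s)ds$. By \eqref{atoms}, $\sup_t\|N_l(t)\|_H\le3Y_\Phi\|R\|_\Phi$, and for $l'\ge l$,
\[
\sup_t\|N_{l'}(t)-N_l(t)\|_H\le\sum_n\Big(\sum_j\|(I-\Pi_l)c_{n,j}\|_H^2\Big)^{1/2}.
\]
The right-hand side tends to zero pathwise as $l\to\infty$. By \eqref{rep}, Doob's inequality and dominated convergence, $\Pi_l(p^0+R)$ is Cauchy in $C^2_\F(0,T;H)$. Its limit is $p^0+R$, and
\[
\E\sup_t\|p^0(t)+R(t)\|_H^2\le36Y_\Phi^2\,\E\|R\|_\Phi^2.
\]
Since $\sup_t\|R(t)\|_H\le a_0\|R\|_\Phi\le Y_\Phi\|R\|_\Phi$, Lemma \ref{lem:reduce} and \eqref{identity} finish the proof.
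\end{proof}

For (ii) we need an unbounded function with a prescribed $L^2$-modulus of continuity. Such functions are classical in embedding theory (cf.\ Ul'yanov \cite{Ul}), and we include a construction.

\begin{lemma}\label{lem:kappa}
If $Y_\Phi=\infty$, there is an even function $\kappa\ge0$ on $\R$ such that $\kappa(y)\to\infty$ as $y\to0$, and
\[
\|\kappa\|_{L^2}\le a_0,\qquad\|\kappa(\cdot-x)-\kappa\|_{L^2}\le2\Phi^{-1}(|x|)\quad\text{for }|x|\le1.
\]
\end{lemma}

\begin{proof}
Let $s_m$ be the slope of the chord of $\Phi^{-1}$ over $[2^{-m-1},2^{-m}]$ for $m\ge0$, and let $s_{-1}=0$. By concavity, $\beta_m:=2^{-m}(s_m-s_{m-1})\ge0$. On $[0,1]$, the function $\sum_m\beta_m\min(1,2^mx)$ is the piecewise linear interpolant of $\Phi^{-1}$ at the points $2^{-n}$. So it is at most $\Phi^{-1}(x)$, and it equals $a_n$ at $x=2^{-n}$. Therefore $\sum_m\beta_m=a_0$ and
\[
\infty=Y_\Phi=\sum_m\beta_m\sum_n2^{n/2}\min(1,2^{m-n})\le6\sum_m2^{m/2}\beta_m.
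\]
The functions $\tau_m(y)=2^{m/2}(1-2^m|y|)^+$ satisfy $\|\tau_m\|_{L^2}\le1$ and $\|\tau_m(\cdot-x)-\tau_m\|_{L^2}\le2\min(1,2^m|x|)$. Take $\kappa=\sum_m\beta_m\tau_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phi}(ii)]
\textit{Step 1. Separated time scales.} Fix $N\ge1$. For a unit vector $\varphi$, the function $s\mapsto\la\Lambda e^{-s\Lambda}\varphi,\varphi\ra_H$ is a probability density on $(0,\infty)$. If $\varphi$ has spectral support in $[\lambda,\infty)$, this density gives mass at most $e^{-\lambda\delta}$ to $[\delta,\infty)$. Since $\Lambda$ is unbounded, we can choose unit vectors $e_k$ and compact intervals $L_k\subset(0,T/2)$, in the order $k=N,N-1,\dots,1$, with the following properties. The spectral supports of the $e_k$ lie in disjoint bounded intervals, $L_k$ lies strictly to the left of $L_{k+1}$, and
\begin{equation}\label{conc}
\int_{L_k}\pi_k(s)ds\ge1-\frac1N,\qquad\text{where }\pi_k(s)=\la\Lambda e^{-s\Lambda}e_k,e_k\ra_H.
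\end{equation}
All the spectral supports can be placed above any prescribed level.

\textit{Step 2. A path with large energy.} Let $\theta:[0,T]\to[0,1]$ be continuous and nondecreasing, equal to $0$ on $[0,T/2]$ and to $k/N$ on $T/2+L_k$. Define
\[
R^N(t)=\sum_{k=1}^N\Big(\sqrt N\int_{(k-1)/N}^{k/N}\big\{\kappa(y-\theta(t))-\kappa(y)\big\}dy\Big)e_k.
\]
By Bessel's inequality and Lemma \ref{lem:kappa},
\[
\|R^N(t)-R^N(s)\|_H\le2\Phi^{-1}(|\theta(t)-\theta(s)|).
\]
So $R^N$ is continuous, vanishes on $[0,T/2]$, and satisfies $\|R^N\|_\Phi\le2$ and $\|R^N(t)\|_H\le2a_0$. Put $\kappa_N=N\int_0^{1/N}\kappa\,dy$ and $d_k=\sqrt N\int_{(k-1)/N}^{k/N}\kappa\,dy$. Then $\kappa_N\to\infty$, $\sum_kd_k^2\le a_0^2$, and
\[
\la R^N(T/2+s),e_k\ra_H=N^{-1/2}\kappa_N-d_k,\quad s\in L_k.
\]
Since $R^N=\Pi_nR^N$ for large $n$, equation \eqref{model} for $R^N$ has a deterministic solution $(p,0)$. By \eqref{rep} and the disjointness of the spectral supports,
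\[
\la p(T/2),e_k\ra_H=\int_0^{T/2}\la R^N(T/2+s),e_k\ra_H\,\pi_k(s)ds.
\]
By \eqref{conc}, this differs from $N^{-1/2}\kappa_N-d_k$ by at most $4a_0/N$. Taking the $\ell^2$-norm in $k$ gives $\|p(T/2)\|_H\ge\kappa_N-5a_0$. On $[0,T/2]$ we have $\dot p=\Lambda p$, so \eqref{identity} yields
\[
\cE_V(R^N)\ge\|p(0)\|_H^2+2\int_0^{T/2}\|p\|_V^2dt=\|p(T/2)\|_H^2\ge\big((\kappa_N-5a_0)^+\big)^2.
\]

\textit{Step 3. Summation.} Choose paths $R^{N_i}$, $i\ge1$, with $\cE_V(R^{N_i})\ge4^i$ and with disjoint spectral supports. Then $R=\sum_i2^{-i}R^{N_i}$ is continuous, vanishes on $[0,T/2]$, and satisfies $\|R\|_\Phi\le2$ by convexity of $\Phi$. By orthogonality, $\cE_V(R)=\sum_i4^{-i}\cE_V(R^{N_i})=\infty$. The last assertion of Theorem \ref{thm:energy} applies.
\end{proof}

\begin{remark}
With $\Phi(x)=x$, part (i) solves \eqref{absee} for $R(t)=\int_{(0,t]}\zeta\,dF$ whenever $\E(\int_{(0,T]}\|\zeta\|_H|dF|)^2<\infty$. This contains \cite[Theorem 3.4]{LSW} and removes the uniform bound (B5) imposed there on the variation of $F$.
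\end{remark}

\section{Stochastic maximum principle}\label{sec:smp}

\subsection{Formulation of the control problem}
Let $\cW$ be the space of processes $x\in L^2_\F(0,T;V)\cap C^2_\F(0,T;H)$ such that $dx=\mathsf a\,dt+\mathsf s\,dw$, with $\mathsf a\in L^2_\F(0,T;V^*)$ and $\mathsf s\in L^2_\F(0,T;\LL)$. Its norm is the sum of these four norms. A \emph{kernel} is a deterministic square-integrable function $F:[0,T]\to\R$ with $F(0)=0$, extended by zero. For $x\in\cW$, we define the delayed state by integration by parts:
\begin{equation}\label{xF}
x_F:=F(T)x(T)-\int_0^TF\mathsf a\,dt-\int_0^TF\mathsf s\,dw.
\end{equation}
If $F$ is essentially bounded, then $x_F\in L^2(\cF_T;V^*)$. If $F$ is c\`adl\`ag with finite variation, then $x_F=\int_{(0,T]}x\,dF$. Hence the delayed state $\int_{-K}^0x(T+s)\mu_2(ds)$ of \cite{LSW} has the form $x_F$, up to a vector fixed by the initial path. We consider the following condition.
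\begin{itemize}
\item[(F)] $F$ is essentially bounded, and $[F]^2:=\displaystyle\sup_{r>0}\frac1r\int_\R|F(t+r)-F(t)|^2dt<\infty$.
\end{itemize}
In other words, $F\in L^\infty\cap B^{1/2}_{2,\infty}$.

The controls are square-integrable progressively measurable processes with values in a convex subset $U$ of a Hilbert space $H_1$. On $[-K,0]$, the control is a prescribed square-integrable path and the state is a prescribed continuous path. Put $u_{\mu_1}(t)=\int_{-K}^0u(t+s)\mu_1(ds)$ for a finite measure $\mu_1$, and let $x_{t-K,t}$ be the path of $x$ on $[t-K,t]$, extended by constants. We minimize $J(u)=y(0)$ subject to
\begin{equation}\label{control}
\left\{\begin{aligned}
dx&=\big[Ax+b(t,x_{t-K,t},u_{\mu_1})\big]dt+\big[Bx+\sigma(t,x_{t-K,t},u_{\mu_1})\big]dw,\\
-dy&=f(t,x_{t-K,t},y,z,u_{\mu_1})dt-z\,dw,\qquad y(T)=h(x_F).
\end{aligned}\right.
\end{equation}
We assume (H1)--(H5) of \cite[Section 5.1]{LSW}, whose content is as follows.
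\begin{itemize}
\item The pair $(\cM,\cN)=(A^*,B^*)$ satisfies (B2)--(B3).
\item The coefficients $b,\sigma,f$ are progressively measurable, and $h$ is $\cF_T$-measurable. All four are Fr\'echet differentiable with continuous, uniformly bounded derivatives. We take all four to be square integrable at the origin.
\item The representing measures of the path derivatives of $b,\sigma,f$ satisfy (C0)--(C2) of \cite{LSW} uniformly.
\end{itemize}
We use the last item only through \cite[Propositions 4.1 and 4.2]{LSW}. By those results, the path derivatives $\rho_b,\rho_\sigma,\rho_f$ along a trajectory are bounded operators from $L^2(-K,T;H)$ to the corresponding $L^2$-spaces on $[0,T]$, uniformly in $\omega$, and their adjoints satisfy (B4). By \cite[Theorems 3.1 and 3.2]{LSW}, every control has a unique state, and this state lies in $\cW$.

\subsection{Maximum principle}
For $\chi\in L^2(\cF_T;H)$, write $\zeta(t)=\E^{\cF_t}[\chi]=\E\chi+\int_0^t\psi\,dw$, and set
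\begin{equation}\label{Rchi}
R^\chi(t):=F(t)\zeta(t)-\int_0^tF\psi\,dw,\quad t\in[0,T].
\end{equation}
When $F$ is c\`adl\`ag with finite variation, this is $\int_{(0,t]}\zeta\,dF$.

\begin{lemma}\label{lem:dual}
Assume (F). Then $\cE_V(R^\chi)\le C\,\E\|\chi\|_H^2$, and $x\mapsto x_F$ is bounded from $\cW$ to $L^2(\cF_T;H)$. Moreover, let $\ell\in L^2_\F(0,T;V^*)$, and let $(p,q)$ be a solution, with $p(0)\in H$, of
\[
p(t)=R^\chi(T)-R^\chi(t)+\int_t^T\ell\,ds-\int_t^Tq\,dw.
\]
Then for every $x\in\cW$,
\begin{equation}\label{dual}
\E\la\chi,x_F\ra_H=\la p(0),x(0)\ra_H+\E\int_0^T\big\{\la\mathsf a,p\ra_*+\la\mathsf s,q\ra_{\LL}-\la\ell,x\ra_*\big\}dt.
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be a square-integrable $H$-valued martingale on $[0,T]$, extended to $\R$ by constants. Orthogonality of increments gives
\[
\E\int_\R\la M(t+r)-M(t),\varphi\ra_H^2dt\le r\,\E\la M(T),\varphi\ra_H^2.
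\]
Let $G$ be a bounded deterministic function that vanishes outside $[0,T]$ and has $[G]<\infty$. Then $GM$ satisfies \eqref{dom} with $S=2([G]^2+\|G\|_\infty^2)\,\E[M(T)\otimes M(T)]$. Apply this to $(G,M)=(F,\zeta)$ and to $(\I_{[0,T]},\int_0^\cdot F\psi\,dw)$. The bound for $\cE_V(R^\chi)$ follows from Theorem \ref{thm:universal}.

Next suppose that $x=\Pi_nx$. The process $\Pi_n(p+R^\chi)$ is an It\^o process in $\Pi_nH$. By the product rule for it and $x$, the right-hand side of \eqref{dual} equals
\[
\E\la R^\chi(T),x(T)\ra_H-\E\int_0^T\la R^\chi,\mathsf a\ra_Hdt.
\]
The term $F\zeta$ in \eqref{Rchi} contributes $\E\la\chi,F(T)x(T)-\int_0^TF\mathsf a\,dt\ra_H$ to this expression. By the product rule again, the stochastic integral in \eqref{Rchi} contributes
\[
-\E\int_0^TF\la\psi,\mathsf s\ra_{\LL}dt=-\E\Big\la\chi,\int_0^TF\mathsf s\,dw\Big\ra_H.
\]
This proves \eqref{dual} when $x=\Pi_nx$.

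For general $x\in\cW$, apply this case to $\Pi_nx$ and to the solution with $\ell=-\Lambda p$ given by Theorem \ref{thm:energy}. We obtain $|\E\la\chi,\Pi_nx_F\ra_H|\le C\|\chi\|_{L^2}\|x\|_\cW$ for all $\chi$ and $n$. Hence $x_F\in L^2(\cF_T;H)$, with norm at most $C\|x\|_\cW$. Letting $n\to\infty$ now gives \eqref{dual} for every $\ell$ as in the statement.
\end{proof}

Let $\bar u$ be optimal, with associated processes $(\bar x,\bar y,\bar z)$. All derivatives below are evaluated along these processes, and $\partial_v$ is the derivative in the control variable. Let $k$ solve $dk=\partial_yf\,k\,dt+\partial_zf\,k\,dw$ with $k(0)=-1$, and put $\chi=-k(T)\partial h(\bar x_F)$. The adjoint equation is
\begin{equation}\label{adjoint}
\begin{aligned}
p(t)=R^\chi(T)-R^\chi(t)&+\int_t^T\Big\{A^*p+B^*q+\E^{\cF_s}\big[\rho^*_{b,s}(p)+\rho^*_{\sigma,s}(q)-\rho^*_{f,s}(k)\big]\Big\}ds\\
&-\int_t^Tq\,dw,
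\end{aligned}
\end{equation}
with $p=0$ and $q=0$ after $T$. Define the Hamiltonian $\cH=\la b,p\ra_H+\la\sigma,q\ra_{\LL}-fk$, and set $\partial_v\cH(t)=0$ for $t>T$.

\begin{theorem}\label{thm:smp}
Assume (H1)--(H5) and (F), and let $U$ be convex. Then $J$ is well defined. If $\bar u$ is optimal, then \eqref{adjoint} has a unique solution, and for almost all $(t,\omega)\in[0,T]\times\Omega$,
\begin{equation}\label{mp}
\Big\la\E^{\cF_t}\Big[\int_{-K}^0\partial_v\cH(t-s)\mu_1(ds)\Big],v-\bar u(t)\Big\ra_{H_1}\ge0\quad\text{for all }v\in U.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dual}, $h(x_F)$ is square integrable, so $J$ is well defined. By the same lemma and Theorem \ref{thm:energy}, equation \eqref{adjoint} has a unique solution, and $p(0)\in H$.

We follow the convex variation argument of \cite{LSW}. Fix a control $u$, and put $\delta u=u_{\mu_1}-\bar u_{\mu_1}$. Let $x^\varepsilon$ be the state for $u^\varepsilon=\bar u+\varepsilon(u-\bar u)$. Let $\hat x$ vanish on $[-K,0]$, and let $(\hat x,\hat y,\hat z)$ solve
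\begin{align*}
d\hat x&=\big[A\hat x+\rho_{b,t}(\hat x)+\partial_vb\,\delta u\big]dt+\big[B\hat x+\rho_{\sigma,t}(\hat x)+\partial_v\sigma\,\delta u\big]dw,\\
-d\hat y&=\big[\rho_{f,t}(\hat x)+\partial_yf\,\hat y+\partial_zf\,\hat z+\partial_vf\,\delta u\big]dt-\hat z\,dw,\qquad\hat y(T)=\la\partial h(\bar x_F),\hat x_F\ra_H.
\end{align*}
By \cite[Lemma 5.1]{LSW}, which does not involve the final cost, $\tilde x^\varepsilon=\varepsilon^{-1}(x^\varepsilon-\bar x)-\hat x$ tends to zero in $L^2_\F(0,T;V)\cap C^2_\F(0,T;H)$. Its drift is
\[
A\tilde x^\varepsilon+\partial_x^\varepsilon b(\tilde x^\varepsilon_{t-K,t})+(\partial_x^\varepsilon b-\partial_xb)(\hat x_{t-K,t})+(\partial_v^\varepsilon b-\partial_vb)\delta u,
\]
where $\partial^\varepsilon$ denotes a derivative averaged over the segment between the optimal and the perturbed arguments. This drift tends to zero in $L^2_\F(0,T;V^*)$, by boundedness and continuity of the derivatives and dominated convergence. The diffusion coefficient is treated in the same way. So $\tilde x^\varepsilon\to0$ in $\cW$, and Lemma \ref{lem:dual} gives $\tilde x^\varepsilon_F\to0$ in $L^2(\cF_T;H)$. Therefore $\varepsilon^{-1}(h(x^\varepsilon_F)-h(\bar x_F))\to\hat y(T)$ in $L^2$. The stability estimate for Lipschitz BSDEs, applied as in \cite[Lemma 5.2]{LSW}, yields
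\[
0\le J(u^\varepsilon)-J(\bar u)=\varepsilon\hat y(0)+o(\varepsilon).
\]

It\^o's formula for $k\hat y$ gives
\[
\hat y(0)=\E\la\chi,\hat x_F\ra_H-\E\int_0^Tk\big\{\rho_{f,t}(\hat x)+\partial_vf\,\delta u\big\}dt.
\]
Now apply \eqref{dual} to $\hat x$ and \eqref{adjoint}. Since $\hat x$ is adapted and vanishes on $[-K,0]$, the terms with $A$, $B$, $\rho_b$ and $\rho_\sigma$ cancel. We are left with
\[
\E\la\chi,\hat x_F\ra_H=\E\int_0^T\big\{\la\partial_vb\,\delta u,p\ra_H+\la\partial_v\sigma\,\delta u,q\ra_{\LL}+k\rho_{f,t}(\hat x)\big\}dt.
\]
Combining the two identities and using Fubini's theorem, we get
\[
0\le\hat y(0)=\E\int_0^T\Big\la\int_{-K}^0\partial_v\cH(t-s)\mu_1(ds),u(t)-\bar u(t)\Big\ra_{H_1}dt.
\]
Take $u=v$ on an arbitrary progressive set and $u=\bar u$ elsewhere, with $v$ in a countable dense subset of $U$. This proves \eqref{mp}.
\end{proof}

\subsection{Necessity of the condition on the kernel}
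Without (F), the final cost in \eqref{control} cannot be evaluated for all systems of the class.

\begin{theorem}\label{thm:sharp}
Let $F$ be a kernel that violates (F), and let $w$ be a real Brownian motion.
\begin{itemize}
\item[(i)] If $F$ is not essentially bounded, then for the scalar system $dx=u\,dw$, $x(0)=0$, there is a control $u\in L^2(0,T)$ for which the stochastic integral in \eqref{xF} is undefined. Moreover, $|x_{F_n}|\to\infty$ in probability whenever bounded kernels $F_n$ converge to $F$ almost everywhere and at $T$.
\item[(ii)] If $F$ is essentially bounded, there are a Gelfand triple, a random operator $A$ and a deterministic $\sigma\in L^2(0,T;H)$ such that the system $dx=A(t)x\,dt+\sigma(t)dw$, $x(0)=0$, satisfies the hypotheses on the state equation in (H1)--(H5), and $x_F\notin H$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), choose $u\in L^2(0,T)$ with $Fu\notin L^2(0,T)$. The variable $x_{F_n}$ is centered Gaussian with variance $\int_0^T(F_n(T)-F_n)^2u^2dt$, which tends to infinity by Fatou's lemma. We prove (ii) in three steps.

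\textit{Step 1. Modes on which the kernel is large.} For $\lambda\ge1$, let $p_\lambda$ solve \eqref{model} with $H=\R$, $\Lambda=\lambda$ and $R=F$. By \eqref{rep}, $|p_\lambda(0)|\le\|F\|_\infty$. Since $[F]=\infty$, Lemma \ref{lem:scalar} and \eqref{identity} show that $\lambda\|p_\lambda\|_{L^2}^2$ is unbounded. Choose $\lambda_j\ge1$, $j\ge1$, such that $p_j:=p_{\lambda_j}$ satisfies $\sqrt{\lambda_j}\|p_j\|_{L^2}\ge4^j$. The function $p_j+F$ has derivative $\lambda_jp_j$ and vanishes at $T$. So if $\dot x_j=-\lambda_jx_j+f_j$ with $x_j(0)=0$ and $f_j\in L^2(0,T)$, integrating the derivative of $(p_j+F)x_j$ gives
\begin{equation}\label{parts}
-\int_0^TF\dot x_j\,dt=\int_0^Tp_jf_j\,dt.
\end{equation}

\textit{Step 2. The system.} Put $\sigma_j=2^{-j}p_j/\|p_j\|_{L^2}$. For $\lambda_j'\ge1$, let
\[
y_j(t)=\int_0^te^{-\lambda_j'(t-s)}\sigma_j(s)dw(s),\qquad v_j(t)=2\lambda_j'\,\E[y_j(t)^2].
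\]
The function $v_j$ is the convolution of $\sigma_j^2$ with an approximate identity. As $\lambda_j'\to\infty$, we have $v_j\to\sigma_j^2$ in $L^1(0,T)$, and hence $\sqrt{v_j}\to|\sigma_j|$ in $L^2(0,T)$. Fix $\lambda_j'$ so large that
\begin{equation}\label{Ij}
m_j:=\sqrt{\lambda_j/2}\int_0^T|p_j|\sqrt{v_j}\,dt\ge\sqrt{\lambda_j/2}\;2^{-j-1}\|p_j\|_{L^2}\ge2^{j-2}.
\end{equation}
Let $H$ have orthonormal basis $\{e_j,e_j'\}_{j\ge1}$, and define the triple by $\Lambda e_j=\lambda_je_j$ and $\Lambda e_j'=\lambda_j'e_j'$. Set
\[
\sigma(t)=\sum_j\sigma_j(t)e_j',\qquad A(t)v=-\Lambda v+\sum_j\sgn\big(p_j(t)y_j(t)\big)\sqrt{\lambda_j\lambda_j'}\,\la v,e_j'\ra_H\,e_j.
\]
Then $\sigma\in L^2(0,T;H)$, $A$ is progressively measurable, $\|A(t)v\|_{V^*}\le2\|v\|_V$, and $2\la A(t)v,v\ra_*\le-\|v\|_V^2$. The other hypotheses hold trivially, since $b=0$, $B=0$, and $\sigma$ depends on neither state nor control. The solution satisfies $\la x,e_j'\ra_H=y_j$. Its coordinates $x_j=\la x,e_j\ra_H$ are as in Step 1, with $p_jf_j=\sqrt{\lambda_j\lambda_j'}\,|p_jy_j|$.

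\textit{Step 3. Divergence.} By \eqref{xF} and \eqref{parts},
\[
X_j:=\la x_F-F(T)x(T),e_j\ra_*=\sqrt{\lambda_j\lambda_j'}\int_0^T|p_jy_j|\,dt=m_j\int_0^T|Z_j(t)|\,\nu_j(dt).
\]
Here $\nu_j$ is the deterministic probability measure proportional to $|p_j|\sqrt{v_j}\,dt$, and $Z_j(t)=y_j(t)\sqrt{2\lambda_j'/v_j(t)}$ is standard normal for $\nu_j$-almost every $t$. If $X_j\le\delta m_j$, then $\nu_j\{t:|Z_j(t)|\le2\delta\}\ge1/2$. Markov's inequality therefore gives $P(X_j\le\delta m_j)\le4\delta$. Take $\delta=2^{-j/2}$. By \eqref{Ij} and the Borel--Cantelli lemma, $X_j\to\infty$ almost surely. Since $x(T)\in H$, it follows that $x_F\notin H$ almost surely.
\end{proof}

\section{Some examples}\label{sec:ex}

\begin{example}[Variation scales]
For $\Phi(x)=x^\gamma$ with $\gamma\ge1$, we have $Y_\Phi<\infty$ exactly when $\gamma<2$. If $\Phi(x)=x^2\log^\gamma(1/x)$ near zero, then $a_n$ is of order $2^{-n/2}n^{-\gamma/2}$, so $Y_\Phi<\infty$ exactly when $\gamma>2$. By Theorem \ref{thm:phi}, both thresholds are sharp for the backward heat equation with $H=L^2(\R^d)$ and $V=W^{1,2}(\R^d)$.
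\end{example}

\begin{example}[Brownian regularity]\label{ex:brown}
Suppose that a running terminal satisfies
\begin{equation}\label{incr}
\E\la R(t)-R(s),\varphi\ra_H^2\le|t-s|\la S_0\varphi,\varphi\ra_H,\quad s,t\in[0,T],\ \varphi\in H.
\end{equation}
Then the inequality in \eqref{dom} holds with $S=3TS_0$. If $\tr S_0<\infty$, equation \eqref{absee} is therefore solvable on every triple. This covers $R(t)=W((t-\delta)^+)$, where $\delta>0$ and $W$ is an adapted trace-class Wiener process.
\end{example}

\begin{example}[The trace condition]
Let $V\ne H$. Choose $\lambda_k\ge1$ with $\lambda_{k+1}\ge4\lambda_k$, and unit vectors $e_k$ with spectral support in $[\lambda_k,2\lambda_k]$. For a bounded sequence $(c_k)$, put
\[
R(t)=\sum_kc_k\lambda_k^{-1/2}\sin\big(\lambda_k(t-T/2)^+\big)e_k,\quad t\in[0,T].
\]
We have $\sum_k\min(\lambda_kr^2,4/\lambda_k)\le Cr$. So $R$ is $1/2$-H\"older continuous in $H$, and by the Cauchy--Schwarz inequality it satisfies \eqref{incr} with $S_0=C\sum_kc_k^2\,e_k\otimes e_k$. For large $k$ and $1\le\lambda_kr\le2$,
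\[
\|\Lambda e^{-r\Lambda/2}e_k\|_H^2\ge e^{-4}\lambda_k^2,\qquad\int_0^{T/2-r}|\sin\lambda_k(t+r)-\sin\lambda_kt|^2dt\ge T/5.
\]
So the $k$th term contributes at least $e^{-4}Tc_k^2/5$ to $\cE_V(R)$. By Theorem \ref{thm:energy} and Example \ref{ex:brown}, equation \eqref{absee} is solvable if and only if $\sum_kc_k^2<\infty$, that is, if and only if $S_0$ has finite trace. Reversing time, we also see that the H\"older exponent in \cite[Theorem 2.13]{BW} cannot be lowered to $1/2$.
\end{example}

\begin{example}[Rough final costs]
Every kernel of finite $2$-variation satisfies (F), because
\[
\int_\R|F(t+r)-F(t)|^2dt=\int_0^r\sum_{j\in\mathbb Z}|F(t+(j+1)r)-F(t+jr)|^2dt.
\]
Almost every Brownian path also satisfies (F); see \cite[Theorem 4.1]{HV}. Hence Theorem \ref{thm:smp} applies when $\mu_2$ is replaced by almost any fixed realization of white noise.
\end{example}

\end{document}
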